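\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{\bf Sparse Probabilistic Boolean Networks: A Constant-Factor Approximation at Polynomial Precision and a Sharp Law for Almost All Transition Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A Probabilistic Boolean Network (PBN) is a random mixture of Boolean Networks. The sparse construction problem asks for the least number $K^*$ of networks needed to realize a given $N\times N$ transition matrix. Let the matrix have $d$ positive entries per column and common denominator $d^{\,c}$. We give a deterministic polynomial-time algorithm with approximation ratio $O(c)$, and a lower bound, read directly from the entries, that is tight to the same factor. Thus $K^*$ is determined up to a constant for every matrix of polynomial precision, a class on which the leading greedy algorithms can lose a factor of order $\log N$. For matrices estimated from sufficiently many observed transitions, we obtain a constant ratio at every precision. We also prove that almost all matrices with $d\ge(\log_2N)^2$ satisfy $K^*\sim Nd\lfloor c\rfloor/(N+\lfloor c\rfloor)$, provided that $c$ tends to infinity or to a non-integer greater than $1$. This length is attained in polynomial time unless $c$ is of order $N$. Finally, we show that the same ideas give asymptotically optimal Birkhoff--von Neumann decompositions for a class of dense matrices.
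\end{abstract}

\section{Introduction}

\subsection{Boolean Networks and Probabilistic Boolean Networks}

A Boolean Network (BN) on $n$ nodes is a deterministic update rule on $N=2^n$ global states. Kauffman \cite{Kauffman} introduced BNs as models of gene regulation. The rule is recorded by a \textit{BN matrix}, an $N\times N$ matrix of zeros and ones with a single one in each column.

A Probabilistic Boolean Network (PBN) \cite{Shmulevich} chooses one of several BNs at random at every step. If the BN matrix $A_k$ is chosen with probability $x_k$, the states form a Markov chain with transition matrix
\begin{equation}\label{eq:dec}
P=\sum_{k=1}^{K}x_kA_k .
\end{equation}

\subsection{Problem Formulation}

A \textit{transition probability matrix} (TPM) is a non-negative $N\times N$ matrix whose columns sum to $1$. An identity (\ref{eq:dec}) with positive real \textit{weights} $x_k$ is a \textit{decomposition} of $P$ of \textit{length} $K$. Let $K^*(P)$ be the minimum length. The construction problem asks for a decomposition of length close to $K^*(P)$. The lower bound problem, posed by Fok, Wong and Ching \cite{FWC}, asks what can be said about $K^*(P)$ from the matrix alone.

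We study both problems in terms of the precision of $P$. We say that $P$ has \textit{denominator} $p$ if $p$ is a positive integer and $pP$ is an integer matrix. Throughout, each column has at most $d$ positive entries, where $2\le d\le\min(N,p)$, and
\[
c=\frac{\log p}{\log d}.
\]
\textit{Polynomial precision} means that $c$ is bounded. For a dense TPM on $n$ nodes, it allows $O(n)$ binary places per entry.

\subsection{Previous Work}

Methods for constructing sparse PBNs include the simple entry removal algorithms SER 1 and SER 2 \cite{SER}, a matching pursuit algorithm \cite{MOMP}, and the Greedy Entry Removal algorithm (GER) \cite{FWC}. GER and SER 2 performed best in the experiments of \cite{FWC}. That paper bounds the output length of the entry removal algorithms by roughly $Nd$ and by $p$. Its strongest general lower bound is $4d/3$.

With integer weights, the problem is known as minimum common integer partition. It is APX-hard already for two columns \cite{CLLJ}, and the approximation ratios of \cite{CLLJ,Woodruff,LinTong} are linear in the number of columns. It is also a flow decomposition problem on a series-parallel graph, so a theorem of C\'aceres et al.\ \cite{Caceres} gives SER 2 the ratio $O(\log p)=O(c\log d)$. This is the closest earlier guarantee to ours.

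A decomposition is a coupling of the columns, and $\log K$ is its R\'enyi entropy of order zero. Wang \cite{Wang} recently gave approximation schemes for all positive orders and proved constant-gap hardness at order zero. For doubly stochastic matrices, finding a shortest decomposition into permutation matrices is NP-hard \cite{DU}.

Several of our tools have earlier sources. Proposition \ref{prop:profile} is a dyadic, order-zero form of the profile bound for couplings \cite{Compton,ShkelYadav}. Matching a counting bound by a table of digits in a large base follows the pattern of Shannon \cite{Shannon} and Pippenger \cite{Pippenger}. Writing each requested value as a sum of two, in order to spread the load, recalls a theorem of Hall \cite{Hall} and batch codes \cite{IKOS}. Lemma \ref{lem:hash} uses the hashing argument of Impagliazzo and Naor \cite{IN}. Section \ref{sec:birkhoff} uses parity fixing as in \cite{Caceres}.

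\subsection{Our Contributions}

For a non-negative matrix $X$ and $i\in\mathbb Z$, let $\nu_i(X)$ be the largest number of entries that one column has in the interval $[2^i,2^{i+1})$. Define
\[
\Pi(X)=\sum_{i\in\mathbb Z}\nu_i(X).
\]

Firstly, we propose the Digit Splitting algorithm (DS). It is deterministic, runs in polynomial time, and its output length $K_{\rm DS}$ satisfies
\[
\tfrac14\Pi(P)\le K^*(P)\le K_{\rm DS}=O\bigl(\Pi(P)+cd\bigr)
\]
for every rational TPM. This gives the approximation ratio $O(c)$. At polynomial precision, both the construction problem and the lower bound problem are therefore solved up to a constant factor (Theorem \ref{thm:approx}). On such inputs GER and SER 2 can be worse by a factor of order $n$ (Proposition \ref{prop:GER}). For TPMs estimated from data, we obtain an absolute constant ratio with no upper bound on the precision (Theorem \ref{thm:data}).

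Secondly, we find the exact asymptotics of the minimum length (Theorem \ref{thm:law}). If $d\ge n^2$, and $c$ tends to infinity or to a non-integer greater than $1$, then almost all TPMs with a given support pattern and denominator satisfy
\[
K^*(P)=(1+o(1))\,\frac{Nd\lfloor c\rfloor}{N+\lfloor c\rfloor}.
\]
As the precision grows, the minimum climbs a staircase $d,2d,3d,\ldots$ and eventually levels off at $Nd$. For instance, almost every dense TPM with denominator about $N^{3.5}$ needs $(3+o(1))N$ networks. The earlier results place this number between $4N/3$ and $O(N\log N)$. We also give a polynomial-time algorithm that attains the law unless $c$ is of order $N$.

Thirdly, we show that a doubly stochastic matrix with denominator $N^c$ and entries $\Omega(1/N)$ is a mixture of $(1+o(1))cN+O(N)$ permutation matrices. The leading constant is optimal (Theorem \ref{thm:birkhoff}).

We have not optimized the hidden constants, and we make no claim about performance on small matrices.

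\subsection{Organization}

Section \ref{sec:DS} presents DS and its upper bound. Section \ref{sec:lower} proves the lower bounds and derives the approximation guarantees. Section \ref{sec:law} proves the law for almost all TPMs. Section \ref{sec:birkhoff} treats doubly stochastic matrices, and Section \ref{sec:conclusion} lists open questions.

\subsection{Some Notations and Terminologies}

We write $[m]=\{1,\ldots,m\}$. A \textit{scaled TPM} is a positive multiple of a TPM. Decompositions and $K^*$ are defined for it in the same way.

In any decomposition, the entries of each column are sums of pairwise disjoint sets of weights \cite[Lemma 4.3]{FWC}. Our algorithms use the converse. To \textit{remove} a multiset $T$ of weights, we subtract every element of $T$ from one entry of every column, without making any entry negative. Each weight then determines a BN matrix, and the column sums remain equal. Discarding zero weights and merging equal BN matrices can only shorten the result.

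\section{The Digit Splitting Algorithm and its Upper Bound Theorem}\label{sec:DS}

\subsection{On SER 2}

We use SER 2 as a subroutine. Each of its steps selects a largest entry in every column and subtracts the least selected value from all selected entries. The following bounds are known \cite{FWC,Caceres}.

\begin{lemma}\label{lem:SER}
Let $X$ be an integer scaled TPM with column sum $s$ and at most $k$ positive entries per column. Then SER 2 decomposes $X$ in at most $\min(Nk,\;s,\;1+k\ln s)$ steps, with integer weights.
\end{lemma}

\begin{proof}
Each step turns a positive entry into zero. It also lowers the integer column sum by at least $1$, and by at least a fraction $1/k$ of its value.
\end{proof}

\subsection{A Common Stock of Weights}

In base $q\approx d$, an entry has about $c$ digits. A stock of weights with one copy of each digit value at each position has only $O(cd)$ elements. However, all entries of a column may ask for the same digit. We avoid this by making digits large and splitting each of them into two parts.

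\begin{example}
In base $4$, write $100=5\cdot16+4\cdot4+4$. If three entries of a column equal $100$, their leading terms can be supplied as $80$, $16+64$ and $32+48$. No weight is used twice.
\end{example}

\begin{lemma}\label{lem:stock}
Let $k\ge2$, and let $U\ge1$ be a power of two. Let $Y$ be a matrix with integer entries in $[0,2U)$ and at most $k$ positive entries per column. In polynomial time one can find a multiset $S$ of positive integers, together with the sub-multisets in (a), such that:
\begin{enumerate}
\item[(a)] the entries of each column are sums of pairwise disjoint sub-multisets of $S$;
\item[(b)] every element of $S$ is less than $2U$, and their total is at most $96kU$;
\item[(c)] $|S|=O\bigl(\Pi(Y)+k+k\log U/\log k\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be the power of two with $k\le q<2k$. Expand a positive entry $y$ as follows. Start with $y_0=y$. While $y_\ell\ge2q$, put
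\[
a_\ell=q+(y_\ell\bmod q),\qquad y_{\ell+1}=(y_\ell-a_\ell)/q\ge1 .
\]
At the first index $L$ with $y_L<2q$, put $a_L=y_L$. Then $y=\sum_{\ell\le L}a_\ell q^\ell$. The terms with $\ell<L$ total less than $4q^L$, so
\begin{equation}\label{eq:lead}
a_Lq^L\le y<5a_Lq^L .
\end{equation}

The \textit{type} of a term $a_\ell q^\ell$ is $(\ell,w)$, where $w$ is the power of two with $w\le a_\ell<2w$. Every type that occurs satisfies $w\le q$ and $wq^\ell\le U$. Let $m=m(\ell,w)\le k$ be the largest number of terms of this type in one column. For each type that occurs, put into $S$ exactly $\lceil4m/w\rceil$ copies of each of
\[
q^\ell,\ 2q^\ell,\ \ldots,\ (2w-1)q^\ell .
\]
These are at most $8m+2w\le12k$ elements, and they are reserved for that type.

For (a), fix a column and a type, and supply its terms one at a time. For a term $aq^\ell$, consider the pairs $\{r,a-r\}$ with $0\le r<a/2$. They are pairwise disjoint, and there are at least $w/2$ of them. Fewer than $2m$ elements have been used so far, so fewer than $w/2$ values have run out. Hence for some pair both $rq^\ell$ and $(a-r)q^\ell$ are available. (No element is needed for $r=0$.)

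For (b), the elements of type $(\ell,w)$ are less than $2wq^\ell\le2U$, and they total at most $24k\,wq^\ell$. Each power of two equals $wq^\ell$ for at most two types. Thus the numbers $wq^\ell$ sum to at most $4U$.

For (c), there are at most $1+\log_qU$ values of $\ell$. For each of them, the numbers $2w$ sum to at most $8k$, and non-leading terms contribute at most $k$ to $\sum_wm(\ell,w)$, since they all have $w=q$. By (\ref{eq:lead}), a leading term with $wq^\ell=2^i$ comes from an entry in $[2^i,2^{i+4})$. Leading terms therefore contribute at most $8\Pi(Y)$ to $\sum_{\ell,w}m(\ell,w)$. Summing $8m+2w$ over all types proves (c).
\end{proof}

\subsection{The Digit Splitting Algorithm}

A column may leave part of the stock unused, but every weight must be subtracted from every column. DS therefore clears only the smaller entries and charges the unused weights to the larger ones. It then repeats with half as many positive entries.

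\begin{algorithm}[h]
\caption{The Digit Splitting Algorithm (DS)}
\textbf{Input}: A TPM $P$ with denominator $p$ and at most $d$ positive entries per column.\\
\textbf{Output}: A decomposition of $pP$ with integer weights.
\begin{enumerate}
\item Set $X\gets pP$ and $k\gets d$.
\item Let $s$ be the column sum of $X$. If $k=1$ or $s<256k$, finish with SER 2. Otherwise let $U$ be the power of two with $s/(512k)<U\le s/(256k)$.
\item Call an entry \textit{kept} if it is at least $2U$ and is one of the $\lceil k/2\rceil$ largest in its column, with ties broken arbitrarily. Write every other entry as $bU+y$, where $b=0$ if the entry is less than $2U$, and $U\le y<2U$ otherwise. Let $Y$ be the matrix of these remainders $y$, with zeros at the kept positions.
\item Apply Lemma \ref{lem:stock} to $Y$. Let $T$ consist of $S$ and $\lfloor s/(2U)\rfloor$ copies of $U$.
\item Remove $T$ as follows. In each column, first reduce the entries that are not kept to zero. Then subtract the unused weights one at a time, each from the currently largest entry.
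\item Set $k\gets\lceil k/2\rceil$ and go to Step 2.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:DS}
DS runs in time polynomial in $N$ and $\log p$, and it outputs a decomposition of length $O(\Pi(P)+cd)$.
\end{theorem}

\begin{proof}
We first check that Step 5 can be carried out. An entry with $b>0$ is not among the $\lceil k/2\rceil$ largest in its column. Such entries total at most $s/2$, so there are enough copies of $U$. The remainders are supplied by Lemma \ref{lem:stock}(a). Since $s\ge256kU$, the total of $T$ is at most
\[
s/2+96kU\le s-32kU .
\]
Hence every column has an entry of size at least $32U$ throughout Step 5. Each weight is less than $2U$, so an entry that receives an unused weight stays above $30U$. After the round, each column has at most $\lceil k/2\rceil$ positive entries, and all of them are at least $2U$.

Next we bound $\Pi(Y)$. In the first round, each positive remainder is an entry of $pP$ or lies in $[U,2U)$. Thus $\Pi(Y)\le\Pi(pP)+d\le2\Pi(P)+d$, because a rescaled dyadic interval meets at most two dyadic intervals. Now let $U'$ be the value used in the round after a round with values $s,k,U$. Then $U'\le s/(128k)<4U$, so $U'\le2U$. Every positive entry is then at least $U'$, so every positive remainder lies in $[U',2U')$. Hence $\Pi(Y)\le k$ in all rounds after the first.

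Each round uses at most $256k$ copies of $U$. By Lemma \ref{lem:stock}(c), a round therefore removes $O(k\log p/\log k)$ weights, with a further $O(\Pi(P))$ in the first round. The values of $k$ are $\lceil d/2^i\rceil$. Treating $k\ge\sqrt d$ and $k<\sqrt d$ separately gives $\sum k/\log k=O(d/\log d)$. The final call to SER 2 takes at most $256d$ steps by Lemma \ref{lem:SER}. This proves the length bound. There are $O(\log d)$ rounds, and each takes polynomial time.
\end{proof}

\section{Results on the Lower Bound Problem}\label{sec:lower}

\subsection{A Lower Bound from the Sizes of the Entries}

\begin{proposition}\label{prop:profile}
Every scaled TPM $X$ satisfies $K^*(X)\ge\Pi(X)/4$.
\end{proposition}

\begin{proof}
Let $x_1,\ldots,x_K$ be the weights of a decomposition. Some column has $\nu_i(X)$ entries in $[2^i,2^{i+1})$. These are sums of disjoint sets of weights less than $2^{i+1}$, so $2^i\nu_i(X)\le\sum_{k:\,x_k<2^{i+1}}x_k$. Therefore
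\[
\Pi(X)\le\sum_{k=1}^Kx_k\sum_{i:\,2^i>x_k/2}2^{-i}\le4K.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:approx}
Let $P$ be a TPM with denominator $p$, and let $d\ge2$ be the largest number of positive entries in a column. Then
\[
\tfrac14\Pi(P)\le K^*(P)\le K_{\rm DS}=O\Bigl(\frac{\log p}{\log d}\,\Pi(P)\Bigr).
\]
In particular, if $p\le d^{O(1)}$, then $K^*(P)=\Theta(\Pi(P))$ and DS has a constant approximation ratio.
\end{theorem}

\begin{proof}
A column with $d$ positive entries shows that $\Pi(P)\ge d$. Now apply Theorem \ref{thm:DS} and Proposition \ref{prop:profile}.
\end{proof}

None of these proofs needs the matrix to be square. The same ratio therefore holds for minimum common integer partition with any number of multisets. The next result shows that GER and SER 2 do not have this guarantee.

\begin{proposition}\label{prop:GER}
For every $n\ge3$ there is a TPM with denominator $N^3$ on which DS outputs length $O(N)$, while GER and SER 2 output length at least $n(N-2)/4$.
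\end{proposition}

\begin{proof}
Put $B=N^2$ and define $X=N^3P$ as follows. For $j\in[n]$, column $j$ has $N-2$ entries equal to $B+2^{j-1}$, one entry equal to $2B-(N-2)2^{j-1}$, and one zero. All entries of the other columns equal $B$. Every positive entry of $P$ lies in $[1/N,2/N)$. Thus $\Pi(P)=d=N$ and $c=3$, and Theorem \ref{thm:DS} gives the first claim.

In each of their first $N-1$ steps, both greedy algorithms choose the weight $B$. For SER 2, this is because $B$ is the least column maximum. GER chooses, among the entry values not exceeding that maximum, one that occurs in the most columns. The value $B$ occurs in $N-n>n$ columns, and any other positive value occurs in at most $n$.

In column $j\le n$, each positive entry can absorb $B$ exactly once. After these steps the column therefore has $N-2$ entries equal to $2^{j-1}$. The remaining matrix has $\Pi\ge n(N-2)$, and Proposition \ref{prop:profile} applies to it.
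\end{proof}

\subsection{A Lower Bound from the Precision of the Entries}

A \textit{pattern} is a choice of $d$ positions in each column. A TPM \textit{has} the pattern if it vanishes at all other positions.

\begin{lemma}\label{lem:count}
For every positive integer $K$, at most $d^{K(N+c+1)}$ TPMs with a given pattern and denominator $p$ satisfy $K^*\le K$.
\end{lemma}

\begin{proof}
Such a TPM lies in the linear span of $K$ BN matrices with the same pattern, repetitions allowed. There are $d^{NK}$ lists of such matrices. An element of the span of a fixed list is determined by its entries at some fixed set of at most $K$ positions. Hence the span contains at most $(p+1)^K\le d^{(c+1)K}$ TPMs with denominator $p$.
\end{proof}

In applications, a TPM is usually a table of observed frequencies. The sampling noise in such a table makes the term $cd$ of Theorem \ref{thm:DS} unavoidable, until it reaches the trivial bound $Nd$.

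\begin{theorem}\label{thm:data}
Let $P_0$ be any TPM with exactly $d\ge2$ positive entries per column, and let $a$ be its least positive entry. Observe $p\ge\max(a^{-2},2^{16})$ independent transitions from each state, and let $P$ be the matrix of relative frequencies. With probability at least $1-2^{-N}$,
\[
K^*(P)=\Theta\bigl(\Pi(P)+d\min(c,N)\bigr),
\]
and the shorter of the outputs of DS and SER 2 has length $O(K^*(P))$. All implied constants are absolute.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:DS} and Lemma \ref{lem:SER}, the shorter output has length $O(\Pi(P)+d\min(c,N))$. In view of Proposition \ref{prop:profile}, it remains to prove that $K^*(P)=\Omega(d\min(c,N))$.

Column $j$ of $pP$ is distributed as independent Poisson variables with means $pP_0(i,j)$, conditioned to sum to $p$. By Stirling's formula, the conditioning event has probability at least $1/(e\sqrt p)$, and a Poisson variable with mean $\mu$ takes any given value with probability at most $\mu^{-1/2}$. One of the $d$ positive means is at least $p/d$, and the others are at least $pa\ge\sqrt p$. So any given value of the column has probability at most
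\[
e\sqrt d\,p^{-(d-1)/4}\le p^{-(d-1)/8},
\]
where we used $p^{(d-1)/8}\ge4^{d-1}\ge e\sqrt d$. The columns are independent, so Lemma \ref{lem:count} gives
\[
\Pr\Bigl(K^*(P)\le\frac{cN(d-1)}{16(N+c+1)}\Bigr)\le p^{-N(d-1)/16}\le2^{-N}.
\]
The threshold in this inequality is at least $d\min(c,N)/96$.
\end{proof}

\section{The Minimum Length for Almost All TPMs}\label{sec:law}

In this section $n\to\infty$, and $d$ and $p$ depend on $n$, with $n^2\le d\le N$ and $p\ge d$. For each $n$, fix any pattern. Let $P$ be uniformly distributed over the TPMs with this pattern and denominator $p$, and put $X=pP$. The \textit{entries} of a column now mean its $d$ entries in the pattern. An event holds \textit{with high probability} (w.h.p.) if its probability tends to $1$.

The columns of $X$ are independent, and each is uniform over $\binom{p+d-1}{d-1}$ possibilities. Put $\theta=p/(p+d)\ge1/2$. Let $G$ be a geometric variable with $\Pr(G=y)=(1-\theta)\theta^y$ for $y=0,1,2,\ldots$.

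\begin{lemma}\label{lem:geom}
The probability of any event determined by the first $d-1$ entries of a column is at most $7\sqrt d$ times its probability for $d-1$ independent copies of $G$.
\end{lemma}

\begin{proof}
A feasible $(d-1)$-tuple has probability $1/\binom{p+d-1}{d-1}$ in the column, and at least $(1-\theta)^{d-1}\theta^p$ for the independent copies. Moreover,
\[
\binom{p+d-1}{d-1}(1-\theta)^{d-1}\theta^p=\binom{p+d}{d}(1-\theta)^d\theta^p .
\]
The right side is the probability of the most likely value of a binomial variable with mean $d$ and variance at most $d$. By Chebyshev's inequality it is at least $\frac34(4\sqrt d+1)^{-1}\ge(7\sqrt d)^{-1}$.
\end{proof}

\subsection{The Lower Bounds}

\begin{proposition}\label{prop:lower}
(a) If $c\to\infty$, then w.h.p.\ $K^*(P)\ge(1-o(1))Ndc/(N+c)$.

(b) Let $t\ge1$ be a fixed integer. If $c$ is bounded and $p/d^t\to\infty$, then w.h.p.\ $K^*(P)\ge(t-o(1))d$.
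\end{proposition}

\begin{proof}
(a) There are at least $(p/d)^{N(d-1)}=d^{N(d-1)(c-1)}$ possible matrices. By Lemma \ref{lem:count}, the probability that $K^*(P)\le N(d-1)(c-1)/(N+c+1)-1$ is at most $d^{-N}$.

(b) Fix $\varepsilon\in(0,1)$ and put $K=\lfloor(t-\varepsilon)d\rfloor$. Suppose that $X$ has a decomposition of length at most $K$. In each column, at most $K/t$ entries use $t$ or more weights. So at least $\varepsilon d/t$ entries use fewer than $t$.

Round the weights down and pad with zeros to obtain $z\in\{0,\ldots,p\}^K$. Let $\Sigma(z)$ be the set of integers obtained by adding one of $0,\ldots,t-1$ to a sum of at most $t-1$ coordinates of $z$. Every column then has at least $\varepsilon d/t$ entries in $\Sigma(z)$.

For a fixed $z$ we have $|\Sigma(z)|\le t(K+1)^{t-1}$. Since $1-\theta\le d/p$, it follows that $\Pr(G\in\Sigma(z))\le\rho$, where $\rho=O(d^t/p)=o(1)$. By Lemma \ref{lem:geom}, a given column has that many entries in $\Sigma(z)$ with probability at most
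\[
7\sqrt d\;2^d\rho^{\,\varepsilon d/t-1}\le e^{-d}
\]
for large $n$. All columns do so with probability at most $e^{-Nd}$. There are only $(p+1)^K=e^{O(d\log d)}$ choices of $z$, and $N\ge d$. A union bound completes the proof.
\end{proof}

\subsection{The Digit Matching Algorithm}

In a random matrix, all columns have nearly the same digit frequencies. The digits of the first column can therefore serve as the stock, with no splitting. Put $\lambda=\ln d$ and $u=\lceil d/\lambda^3\rceil$. Let $q$ be the largest power of two not exceeding $d/\lambda^8$. Let $M$ be the least integer with $\theta^M\le\lambda^{-2}$, and put $L=\lceil\log_qM\rceil$. Then $\theta^M\ge\lambda^{-2}/2$ and $M\le1+4(p/d)\ln\lambda$, so
\begin{equation}\label{eq:L}
L\le\lceil c-1+o(c)\rceil .
\end{equation}

Call an entry of $X$ \textit{large} if it is at least $M$, and \textit{small} otherwise. The \textit{terms} of a small entry are the non-zero summands $rq^\ell$ of its ordinary base-$q$ expansion, where $0\le\ell<L$ is the \textit{position}. Let $h_j(\ell,r)$ be the number of small entries in column $j$ that have the term $rq^\ell$.

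\begin{lemma}\label{lem:good}
If $c\le N$, then w.h.p.\ the following hold for all $j\in[N]$ and all $\ell<L$:
\begin{enumerate}
\item[(a)] column $j$ has between $d/(4\lambda^2)$ and $2d/\lambda^2$ large entries;
\item[(b)] $\sum_{r=1}^{q-1}|h_j(\ell,r)-h_1(\ell,r)|\le u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first $d-1$ independent copies of $G$. Each is large with probability $\theta^M$. By Chernoff's bound, the number of large copies lies between $d/(3\lambda^2)$ and $3d/(2\lambda^2)$, except with probability $\exp(-\Omega(d/\lambda^2))$.

Fix $\ell$. Let $h(r)$ count the small copies with the term $rq^\ell$, and put $Z=\sum_r|h(r)-\mathbb Eh(r)|$. Each $h(r)$ is binomial, so
\[
\mathbb EZ\le\sum_r\sqrt{\mathbb Eh(r)}\le\sqrt{qd}\le d/\lambda^4 .
\]
Changing one copy changes $Z$ by at most $2$. The bounded differences inequality \cite{McDiarmid} gives $\Pr(Z\ge\mathbb EZ+v)\le\exp(-v^2/(2d))$ for $v>0$. Hence $\Pr(Z>u/3)\le\exp(-\Omega(d/\lambda^6))$.

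Transfer these bounds to the first $d-1$ entries of each column by Lemma \ref{lem:geom}. The total failure probability is at most $7\sqrt d\,N(L+1)\exp(-\Omega(d/\lambda^6))$. This is $o(1)$, because $L=O(N)$ and $\ln N\le\sqrt d$. The last entry of a column changes the number of large entries, and the value of $Z$, by at most $1$. This gives (a), and (b) follows from the triangle inequality.
\end{proof}

\begin{algorithm}[h]
\caption{The Digit Matching Algorithm (DM)}
\textbf{Input}: An integer scaled TPM $X$ satisfying (a) and (b) of Lemma \ref{lem:good}.\\
\textbf{Output}: A decomposition of $X$.
\begin{enumerate}
\item Let $T$ consist of all terms of the small entries of column $1$, together with $u$ spare copies of each of the powers $1,2,4,\ldots$ that are less than $M$.
\item In each column, reduce the small entries to zero. Use an equal term from column $1$ while one is available. Build each remaining term from spare powers of two.
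\item In each column, pack the unused weights by first fit into bins of capacity $M$. Subtract the contents of each bin from a different large entry.
\item Finish with SER 2.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:DM}
If $c\le N$, then w.h.p.\ DM outputs, in polynomial time, a decomposition of length at most $d\lceil c-1+o(c)\rceil+o(cd)$.
\end{proposition}

\begin{proof}
Assume the conclusions of Lemma \ref{lem:good}, and fix a column. By (b), at most $u$ of its terms at each position are unmatched in Step 2. Since $q$ is a power of two, terms at different positions use different powers of two. The spare copies therefore suffice.

By (b) again, at most $u$ terms from column $1$ at each position $\ell$ are unused. Each is less than $\min(M,q^{\ell+1})$, and $q^{L-1}<M$, so together they total at most $3uM$. The spare weights total at most $2uM$. Every weight is less than $M$, and first fit leaves at most one bin at most half full. Step 3 thus needs at most $10u+1$ bins. For large $n$, (a) provides that many large entries.

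After Step 3, each column has at most $2d/\lambda^2$ positive entries. By Lemma \ref{lem:SER} and $\ln p=c\lambda$, the total length is at most
\[
dL+u(1+\log_2M)+1+\frac{2d}{\lambda^2}\ln p=dL+o(cd).
\]
Now apply (\ref{eq:L}).
\end{proof}

\subsection{Very High Precision}

When $c$ is of order $N$, the bounds $cd$ and $Nd$ both exceed the minimum by a constant factor. To close the gap we use each weight in two ways. It cancels the low-order digits of one entry in its own column, and it takes part in a subset sum in the other columns.

\begin{lemma}\label{lem:hash}
Let $x_1,\ldots,x_m,y_1,\ldots,y_r$ be independent and uniform in $\mathbb Z/Q\mathbb Z$. Let $\tau\ge1$ be an integer with $m\ge(r+1)\tau$, and put $F=\binom{m-r\tau}{\tau}$. With probability at least $1-r\sqrt{Q/F}$, there are disjoint sets $S_1,\ldots,S_r\subseteq[m]$ with $\sum_{k\in S_i}x_k=y_i$ for all $i$.
\end{lemma}

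\begin{proof}
Choose disjoint $\tau$-element sets $S_1,\ldots,S_r$ uniformly at random, independently of $x$ and $y$, and put $\sigma_i=\sum_{k\in S_i}x_k$. Let $\mu_i$ be the law of $(x,\sigma_1,\ldots,\sigma_i,y_{i+1},\ldots,y_r)$. The statement concerns $\mu_0$, and under $\mu_r$ the required sets always exist. It suffices to show that $\mu_{i-1}$ and $\mu_i$ are within $\sqrt{Q/F}$ in total variation.

Condition on $S_1,\ldots,S_{i-1}$. Then $\sigma_1,\ldots,\sigma_{i-1}$ are functions of $x$, and $S_i$ is uniform over at least $F$ sets. Two different sets have equal sums with probability $1/Q$. Hence $\mathbb E_x\sum_v\Pr(\sigma_i=v\mid x)^2\le1/F+1/Q$. The Cauchy--Schwarz inequality now gives
\[
\mathbb E_x\sum_v\bigl|\Pr(\sigma_i=v\mid x)-1/Q\bigr|\le\sqrt{Q/F}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:beta}
If $c/N\to\beta\in(0,\infty)$, then w.h.p.\ $K^*(P)\le\bigl(\frac{\beta}{1+\beta}+o(1)\bigr)Nd$.
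\end{proposition}

\begin{proof}
Fix $\gamma$ with $\beta/(1+\beta)<\gamma<1$, and fix $\varepsilon>0$ with $(1+\varepsilon)\beta(1-\gamma)<\gamma$. Put
\[
Q=\lfloor p/N^6\rfloor,\qquad b=\lceil\gamma d\rceil,\qquad\tau=\lceil(1+\varepsilon)c\rceil .
\]
The most likely value of an entry is $0$, which has probability $(d-1)/(p+d-1)\le d/p$. So, with probability at least $1-2/N$, all entries are at least $2N^2Q$.

Write the first $d-1$ entries of each column as $QH_i+R_i$ with $0\le R_i<Q$, and condition on all the quotients $H_i$. Suppose that $p-Q\sum_iH_i\ge dQ$ in every column. This holds w.h.p., since it follows from the event above. Every choice of the residues $R_i$ is then feasible, so the residues are independent and uniform.

Take as weights the residues of the first $b$ entries of all columns. There are $Nb$ of them. In column $j$, subtract its own $b$ weights from the entries they came from. Apply Lemma \ref{lem:hash} to the other $m=(N-1)b$ weights and the remaining $r=d-1-b$ residues of column $j$. The choice of $\varepsilon$ gives $m-r\tau=\Omega(Nd)$, while $\tau=O(N)$. Thus, for large $n$,
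\[
F\ge\Bigl(\frac{m-r\tau}{\tau}\Bigr)^{\tau}\ge d^{(1+\varepsilon-o(1))c}\ge Q\,d^{\varepsilon c/2}.
\]
The probability that the lemma fails in some column is at most $Nd\cdot d^{-\varepsilon c/4}=o(1)$.

In each column, subtract the sets given by the lemma from the corresponding entries, and subtract all other weights from the last entry. The weights total at most $N^2Q$, so w.h.p.\ no entry becomes negative. The first $d-1$ entries of every column are now multiples of $Q$. Since the column sums agree, the last entries have a common residue modulo $Q$, and one more weight removes it.

After division by $Q$, the column sum is at most $2N^6$. By Lemma \ref{lem:SER}, SER 2 finishes in $O(dn)=o(Nd)$ steps. The total length is at most $(\gamma+o(1))Nd$, and $\gamma$ can be taken arbitrarily close to $\beta/(1+\beta)$.
\end{proof}

\subsection{The Law}

\begin{theorem}\label{thm:law}
Let $n^2\le d\le N$, and let $P$ be uniform over the TPMs with a given pattern and denominator $p=d^{\,c}$. Suppose that, as $n\to\infty$, $c$ tends to infinity or to a non-integer greater than $1$. Then w.h.p.
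\[
K^*(P)=(1+o(1))\,\frac{Nd\lfloor c\rfloor}{N+\lfloor c\rfloor}.
\]
Run DM if $c\le N$, and SER 2 otherwise. Then w.h.p.\ the output has length $(1+o(1))K^*(P)$ if $c/N\to0$ or $c/N\to\infty$, and length at most $(2+o(1))K^*(P)$ in all cases.
\end{theorem}

\begin{proof}
If $c$ tends to a non-integer $c_0>1$, put $t=\lfloor c_0\rfloor=\lceil c_0-1\rceil$. Propositions \ref{prop:lower}(b) and \ref{prop:DM} show that $K^*(P)$ and the output length of DM are both $(t+o(1))d$.

If $c\to\infty$, the lower bound is Proposition \ref{prop:lower}(a). For the upper bound, we may pass to subsequences and assume that $c/N\to\beta\in[0,\infty]$. Use Proposition \ref{prop:DM} if $\beta=0$, Proposition \ref{prop:beta} if $0<\beta<\infty$, and Lemma \ref{lem:SER} if $\beta=\infty$. The algorithm outputs length at most $(1+o(1))d\min(c,N)$. Its ratio to $K^*(P)$ is therefore at most $(1+o(1))(N+c)/\max(c,N)$.
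\end{proof}

If $c$ tends to an integer $t\ge2$, the same propositions place $K^*(P)/d$ between $t-1-o(1)$ and $t+o(1)$.

\section{Doubly Stochastic TPMs and their Upper Bound Theorem}\label{sec:birkhoff}

A BN is reversible if its matrix is a permutation matrix. Constructing a PBN from reversible BNs thus amounts to finding a Birkhoff--von Neumann decomposition. In this section $d=N$ and $N\to\infty$. A \textit{line} is a row or a column, and we identify sets of positions with bipartite graphs and with zero-one matrices.

We use two classical facts (see \cite{Schrijver}). First, Birkhoff's algorithm decomposes a non-negative integer matrix with all line sums equal to $s$ into at most $\min(s,N^2)$ permutation matrices, in polynomial time. Second, let $\alpha$ and $\beta$ be prescribed degrees on the two sides of a bipartite graph, each with total $D$. By the max-flow min-cut theorem, a subgraph with these degrees exists, and can be found in polynomial time, if
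\begin{equation}\label{eq:cut}
e(I,J)\ge\alpha(I)+\beta(J)-D
\end{equation}
for all sets $I$ of rows and $J$ of columns. Here $e(I,J)$ counts the edges between $I$ and $J$.

\begin{theorem}\label{thm:birkhoff}
(a) Let $P$ be any doubly stochastic matrix with denominator $p=N^c$ and all entries at least $a>0$. A randomized polynomial-time algorithm finds, with probability $1-o(1)$, a decomposition into at most $(1+o(1))cN+O(1/a)$ permutation matrices.

(b) If $c\to\infty$ and $c=o(N)$, then all but a fraction $o(1)$ of the doubly stochastic matrices with denominator $p$ and entries at least $1/(2N)$ satisfy $K^*\ge(1-o(1))cN$.
\end{theorem}

\begin{proof}
(a) If $c\ge N$ or $ap<16$, Birkhoff's algorithm suffices. Otherwise let $Q$ be the power of two with $ap/32<Q\le ap/16$. Put $\lambda=\ln N$ and $\varepsilon=\lambda^{-2}$, and let $q_0$ be the largest power of two not exceeding $N/\lambda^6$.

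Let $C$ be the cyclic shift matrix. Subtract $\sum_{k=1}^N\rho_kC^k$ from $pP$, where the $\rho_k$ are independent and uniform in $\{0,\ldots,Q-1\}$. We then clear the lowest $\log_2Q$ bits of all entries, from the bottom up, in blocks of $\log_2q_0$ bits. The last block may be shorter. At the start of a block the matrix is $gY$, where $g$ is a power of two and $Y$ is an integer matrix with equal line sums. The goal is to make $Y$ divisible by a power of two $q$, where $2\le q\le q_0$ and $gq\le Q$.

All choices made in earlier blocks are determined by the residues $\rho_k\bmod g$. Given these residues, the entries of $Y$ in any one line are independent and uniform modulo $q$. For $0\le r<q$, let $G_r$ be the graph of positions with residue $r$. By Chernoff's bound, all degrees of all the $G_r$ lie in $(1\pm\varepsilon)N/q$, except with probability $4Nq\,e^{-\lambda^2/3}$. There are $O(N)$ blocks, so with probability $1-o(1)$ this holds in every block.

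Put $\Delta=\lceil(1+2\varepsilon)N/q\rceil$ and $\mu=\varepsilon N/q$. The deficiencies $\Delta-\deg_{G_r}(v)$ lie in $[\mu,4\mu]$. At each vertex $v$, their sum over $r$ is $q\Delta-N\le3\varepsilon N$. We choose pairwise edge-disjoint simple graphs $H_0,\ldots,H_{q-1}$, one after another, whose degrees are these deficiencies. To see that this is possible, check (\ref{eq:cut}) in the graph of positions not used by the earlier $H_r$. If its right side is positive, we may assume by symmetry that $\beta(J)>D/2\ge N\mu/2$, and so $|J|>N/8$. Every row has at least $N/8-3\varepsilon N\ge4\mu$ unused positions in $J$. Thus $e(I,J)\ge\alpha(I)$, as required.

For each $r$, subtract $r(G_r+H_r)$ from $Y$. The line sums of $G_r+H_r$ equal $\Delta$, so this costs at most $q\Delta\le(1+3\varepsilon)N$ permutation matrices. Now $Y$ is divisible by $q$ outside the graph $\Gamma=\sum_rH_r$, which is regular of positive degree at most $3\varepsilon N$.

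We clear the remaining bits of the block one at a time. Suppose that $Y$ is divisible by $2^i<q$. The odd entries of $Y/2^i$ form a subgraph of $\Gamma$ whose degrees all have the same parity. If that parity is odd, subtract $2^i$ times a perfect matching of $\Gamma$. The odd entries now split into cycles of even length. Alternating signs along these cycles give a matrix $Z$ with zero line sums. Subtract $2^i(2\Gamma+Z)$, which is non-negative and has equal line sums. Then $Y$ is divisible by $2^{i+1}$, at a cost of at most $6\varepsilon N+1$ permutation matrices.

In one block, an entry of $gY$ loses at most $2qg+4g\sum_{2^i<q}2^i\le6qg$. The numbers $qg$ are distinct powers of two not exceeding $Q$. Including the initial shift, an entry loses at most $13Q\le ap$, so it stays non-negative. At the end the matrix is divisible by $Q$, and Birkhoff's algorithm finishes with at most $p/Q<32/a$ permutation matrices. The total length is at most
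\[
N+\Bigl(1+\frac{\log Q}{\log q_0}\Bigr)(1+3\varepsilon)N+(6\varepsilon N+1)\log_2Q+\frac{32}{a}.
\]
Since $Q\le p$ and $N\le1/a$, this is at most $(1+o(1))cN+O(1/a)$.

(b) Start from an integer matrix with line sums $p$ and entries $\lfloor p/N\rfloor$ or $\lceil p/N\rceil$. Add arbitrary integers from $[0,p/(4N^2)]$ to its leading $(N-1)\times(N-1)$ block, and adjust the last row and column to restore the line sums. For large $N$, all entries stay at least $p/(2N)$. So the class contains at least $N^{(c-3)(N-1)^2}$ matrices. By Lemma \ref{lem:count}, all but a fraction $o(1)$ of the class satisfy
\[
K^*\ge\frac{(c-3)(N-1)^2}{N+c+1}-1=(1-o(1))cN.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have bounded the minimum length of a decomposition by two quantities: the spread of the entries across scales, measured by $\Pi(P)$, and their number of digits in base $d$. At polynomial precision, the first determines $K^*$ up to a constant factor for every TPM. For TPMs estimated as in Theorem \ref{thm:data}, the two together do so at every precision. For almost all TPMs in the range of Theorem \ref{thm:law}, the second gives the exact asymptotics.

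Three questions remain open. Firstly, we have not determined how $K^*/d$ passes from one step of the staircase to the next when $c$ tends to an integer. Secondly, Proposition \ref{prop:beta} requires solving random subset sum problems, and we do not know whether its bound can be reached in polynomial time. Thirdly, Theorem \ref{thm:law} does not cover bounded $d$, where the leading constant remains to be found.

\end{document}
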